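# HOW MANY STRIKES DOES SPOT VOLATILITY NEED?

Claude

*Autonomous unpublished manuscript*

Option-based estimators of spot volatility treat the listed strikes as an approximation to a continuum. We ask what the listed strikes themselves determine. For exponential Lévy models with a given bound on a weighted $r$-th moment of the jump measure, $0\le r<2$, we study the largest gap between two diffusive variances that can generate identical option prices at finitely many strikes, as the maturity $T$ shrinks. With $n\to\infty$ optimally placed strikes, the gap is asymptotic to a constant times $(T/n)^{1-r/2}$. On a wide enough equidistant grid with mesh $\Delta=o(\sqrt T)$, it is asymptotic to a constant times $\Delta^{2-r}$. For $r>0$ these results require $n\ll T^{1-2/r}$ and $\Delta\gg T^{1/r}$. For $r=0$, intensity bound $R$ and variance $v$, the two gaps are $2RvT/n$ and $4R\Delta^2/\pi^2$. On coarse grids, asymptotic identification is lost when the distance to the nearest strike crosses $\sqrt{(2-r)vT|\ln T|}$. For $0<r\le1$, the $n$-strike bound is attained under stochastic volatility and sufficiently small quote errors, up to a factor that tends to one with $n$.

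*AMS subject classifications:* Primary 62M05, 91G20; secondary 60G51, 30D15.

*Keywords and phrases:* jumps, options, partial identification, spot volatility, strike grid.

## 1. Introduction

In the Black–Scholes model, one option price determines volatility. In an exponential Lévy model, the prices at all strikes of one maturity determine it, since they span the characteristic function of the return [4]. Markets supply something in between, namely prices at finitely many strikes. This paper measures how much such prices reveal about diffusive volatility when the jumps are left nonparametric.

Our starting point is the estimator of Todorov [15]. It replaces the spanning integral for the characteristic function with a Riemann sum over short-dated options, and evaluates that sum at a frequency of order $T^{-1/2}$. The number of strikes diverges and the mesh $\Delta$ is $o(\sqrt T)$. Jumps of activity $r\le1$ leave a bias of order $T^{1-r/2}$, and the discretization error is bounded by a multiple of $\Delta|\ln T|/\sqrt T$. These are properties of one method, while the lower bound in [15] is driven by observation error. So it remains to ask what the strikes cost even if the quotes are perfect. How many are needed for a given accuracy, and how far apart may they be?

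We answer this first for Lévy models whose jump measure has a weighted $r$-th moment of at most $R$. A set of strikes turns out to act as a frequency cutoff $U$. If $v$ denotes the diffusive variance, then

$$U=\sqrt{\frac{2n}{vT}}\quad\text{for the best }n\text{ strikes},\qquad U=\frac{\pi}{\Delta}\quad\text{for a wide equidistant grid}.$$

Provided $U\sqrt T\to\infty$ and $TU^r\to0$, the largest variance gap that can go unnoticed is asymptotic to $c_rRU^{r-2}$. The constant $c_r$ solves an extremal problem for band-limited functions, and $c_0=4$. Thus doubling the number of exact quotes is worth as much as halving the maturity. On a fine grid, the maturity drops out altogether.

We then show that $\Delta=o(\sqrt T)$ is not needed for identification. On a coarse grid, exact prices continue to determine volatility in the limit until the nearest strike is $\sqrt{(2-r)|\ln T|}$ standard deviations from the spot. Finally, for $0<r\le1$, a fixed large number of accurate quotes nearly attains the Lévy bound in the Itô semimartingale setting of [15].

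Our lower bounds come from pairs of models with equal prices, so they also apply to noisy quotes. Our upper bounds need exact or very accurate quotes. They do not improve the statistical rate in [15], where the relative errors have fixed size.

The paper is connected with three lines of work. The first is volatility estimation from short-dated options. The refinements of [15] in [5] and [16] use several maturities or more structure on the jumps, and they retain a fine strike grid. Near-the-money expansions of individual implied volatilities are given in [11]. The strike scale $\sqrt{T|\ln T|}$ is due to [12].

The second is minimax theory in the presence of jumps. The idea of offsetting a change in variance by jumps over a band of frequencies comes from [2] and [10]. There, two models need only be close relative to the noise. Here their prices must coincide, and the band is set by the strikes. We combine the duality argument of optimal recovery (see, e.g., [6]) with a fixed point theorem.

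The third is approximation by Gaussians. Erdélyi [7] proved a Bernstein inequality of order $\sqrt n$ for sums of $n$ shifted Gaussians. Spectral tail bounds for such sums, including a use of Ingham's inequality, are in [8]. Lemma 1 below is a bound of this type with the constants that we need. Complex-analytic counting of the zeros of Gaussian convolutions, which underlies Lemma 4, appears for example in [13].

Section 2 formulates the problem, Section 3 gives the results for Lévy models, and Section 4 treats stochastic volatility and quote errors. All proofs are collected in Section 5.

## 2. Strikes and Identification

We normalize the current time and log-price to zero, and set interest rates and dividends to zero. Fix $r\in[0,2)$ and $R>0$. Let $\mathcal N$ be the set of measures $\nu$ on $\mathbb R\setminus\{0\}$ with

$$\int |z|^re^{3|z|}\,\nu(dz)\le R. \tag{2.1}$$

In the *model* $(v,\nu)$, where $v\ge0$ and $\nu\in\mathcal N$, the risk-neutral log-price $x$ is the Lévy process with generator

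$$\frac v2(f''-f')+J_\nu f,\qquad J_\nu f(x)=\int\big(f(x+z)-f(x)-(e^z-1)f'(x)\big)\nu(dz).$$

Then $e^x$ is a martingale. The out-of-the-money price at log-strike $k$ is

$$\kappa_{v,\nu}(k)=\begin{cases}\mathbb E(e^k-e^{x_T})^+,&k\le0,\\ \mathbb E(e^{x_T}-e^k)^+,&k>0.\end{cases} \tag{2.2}$$

For a finite nonempty set $\mathcal K$ of log-strikes and $v>0$, define

$$\omega_T(\mathcal K,v)=\sup\big\{\theta\in[0,1]:\ \kappa_{v,\nu}=\kappa_{v+\theta,\nu'}\text{ on }\mathcal K\text{ for some }\nu,\nu'\in\mathcal N\big\}. \tag{2.3}$$

This is the worst-case ambiguity about the variance that remains after a perfect calibration. It also limits estimation from noisy quotes, whenever the law of the quotes depends on the model only through the true prices on $\mathcal K$. Indeed, for two models as in (2.3), any estimator errs by at least $\theta/2$ with probability at least $1/2$ under one of them.

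For a real function $g$ put

$$[g]=\sup_{x\ne0}\frac{g^+(x)}{|x|^r}+\sup_{x\ne0}\frac{g^-(x)}{|x|^r}.$$

We define

$$c_r=\inf\big\{[g]:\ g(0)=g'(0)=0,\ g''(0)=2\big\}, \tag{2.4}$$

where $g$ ranges over entire functions of exponential type at most one that are real on $\mathbb R$.

Recall Bernstein's inequality: $\|g'\|_\infty\le\|g\|_\infty$ on $\mathbb R$ for bounded functions of this type [3]. For $r=0$ we have $[g]=\sup g-\inf g$. Applying the inequality twice to $g$ minus its midrange gives $[g]\ge4$, with equality for $g(x)=2(1-\cos x)$. Hence

$$c_0=4.$$

The same function shows that $c_r<\infty$ for every $r$. To see that $c_r>0$, let $[g]<\infty$ and $M=\sup|g(x)/x^2|\ge1$. The function $g(x)/x^2$ is bounded by $4[g]$ for $|x|\ge1/2$, so Bernstein's inequality gives $M\le4[g]+M/2$. Thus $c_r\ge1/8$.

## 3. What Finitely Many Strikes Determine

Throughout this section $v>0$ is fixed, $T\downarrow0$, and $\mathcal K$ may depend on $T$. The *gaps* of $\mathcal K$ are the distances between its consecutive points.

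### 3.1. The Number of Strikes

**THEOREM 1.** *Let $n\to\infty$, put $U=\sqrt{2n/(vT)}$, and suppose that $TU^r\to0$.*

*(a) For any sets $\mathcal K$ with at most $n$ points,*

$$\omega_T(\mathcal K,v)\ge(1+o(1))\,c_rR\Big(\frac{vT}{2n}\Big)^{1-r/2}. \tag{3.1}$$

*(b) If $\mathcal K$ has $n$ points and $\max_{k\in\mathcal K}|k|=o(\sqrt{nT})$, then the reverse inequality holds as well.*

For $r=0$ there is no restriction on the relative speed of $n$ and $T$, and

$$\inf_{|\mathcal K|=n}\ \frac{\omega_T(\mathcal K,v)}{v}\ \sim\ \frac{2RT}{n}.$$

The relative ambiguity is twice the bound on the expected number of jumps before expiration, divided by the number of strikes. By comparison, at-the-money implied variance has an error of order $\sqrt T$ in this case, and the estimator of [15] has a jump bias of order $T$.

The constant also has an interpretation in terms of that estimator. Computed from the exact characteristic function at frequency $U$, its bias is $2U^{-2}\int(1-\cos Uz)\nu(dz)$. For $r=0$ this lies between $0$ and $4R/U^2=2RvT/n$. In the worst case, therefore, $n$ well-placed quotes are worth as much as the characteristic function at frequency $\sqrt{2n/(vT)}$. Part (b) shows that no careful placement is needed: any $n$ distinct strikes within $o(\sqrt n)$ standard deviations of the spot are asymptotically optimal.

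### 3.2. Fine Grids

**THEOREM 2.** *Suppose that $\Delta/\sqrt T\to0$ and $T\Delta^{-r}\to0$.*

*(a) If all gaps of $\mathcal K$ are at least $\Delta$, then*

$$\omega_T(\mathcal K,v)\ge(1+o(1))\,c_rR\Big(\frac{\Delta}{\pi}\Big)^{2-r}. \tag{3.2}$$

*(b) If all gaps of $\mathcal K$ are at most $\Delta$, and $\min\mathcal K\le-L$ and $\max\mathcal K\ge L$ with $L\Delta/T\to\infty$, then the reverse inequality holds.*

For an equidistant grid of this width, both parts apply. The cutoff is then the Nyquist frequency $\pi/\Delta$. The leading term involves neither the maturity, nor the variance, nor the position of the spot in the grid. Widening the strike range further does not help, because (a) places no limit on the number of strikes. For $r\le1$, the order $\Delta^{2-r}$ is smaller than the discretization bound $\Delta|\ln T|/\sqrt T$ of [15].

### 3.3. Coarse Grids

If the gaps are large relative to $\sqrt T$, the position of the spot matters. Let $d=\min_{k\in\mathcal K}|k|$.

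**THEOREM 3.** *Suppose that all gaps of $\mathcal K$ are at least $\sqrt T$.*

*(a) If $\liminf d^2/(vT|\ln T|)>2-r$, then $\liminf\omega_T(\mathcal K,v)>0$.*

*(b) If $\limsup d^2/(vT|\ln T|)<2-r$, the gaps are $O(\sqrt{T|\ln T|})$, and $\mathcal K$ has at least two points on each side of zero, then $\omega_T(\mathcal K,v)\to0$.*

Take an equidistant grid with mesh $c\sqrt{vT|\ln T|}$ and at least two strikes on each side of the spot. If $c<2\sqrt{2-r}$, it determines the variance in the limit wherever the spot lies. If $c>2\sqrt{2-r}$, it fails to do so when the spot is midway between two strikes.

For stable-like jumps of index $r>1$, the threshold for $d$ is the point at which, by [12], implied volatility ceases to converge to $\sqrt v$. Part (a) shows that over the class (2.1), no other use of the quotes gets further. For finite variation jumps, the threshold for implied volatility in [12] is $\sqrt{vT|\ln T|}$. When $r<1$, part (b) goes beyond it by using a spread of two options.

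**REMARK 1.** The jump measures in our lower bounds have bounded, compactly supported densities. The upper bounds use only $\int|z|^r\nu(dz)\le R$ and some fixed bound on the integral in (2.1). In particular, Theorems 1–3 with $r=0$ hold with the same constants for the jump class in the minimax analysis of [15], whose weight is $(e^{3|z|}-1)\vee1$.

## 4. Stochastic Volatility and Noisy Quotes

We now let $0<r\le1$ and denote the true option prices by $\kappa(k)$. They need not come from a Lévy model.

**Assumption SV.** *There are $V>0$, $\nu\in\mathcal N$ and $\gamma_1,\gamma_2\in\mathbb R$ such that*

$$\sup_{0<|k|\le\sqrt T}|\kappa(k)-\overline\kappa(k)|=O(T^{3/2}|\ln T|).$$

*Here $\overline\kappa$ is defined as in (2.2), with terminal log-price $x_T+\int_0^T(\gamma_1W_t+\gamma_2\widetilde W_t)\,dW_t$. The process $x$ follows the model $(V,\nu)$ and has Brownian part $\sqrt V\,W$, and $\widetilde W$ is a Brownian motion independent of $x$.*

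Lemma 1 of [15], which rests on [14], gives this estimate for Itô semimartingales that satisfy assumptions A1–A3 of [15], conditionally on the information at the quote time $t$. Then $V$ and $\nu$ are the spot variance $V_t$ and the spot jump measure $\nu_t$, and we require $\nu_t\in\mathcal N$. Those assumptions allow leverage, volatility jumps and a stochastic jump intensity.

Fix an even $n$ and numbers $0<z_1<\dots<z_{n/2}\le1$. We observe quotes $\widehat\kappa(\pm k_j)$ at $k_j=z_j\sqrt T$. To cancel the leverage effect, we combine them into strangles:

$$S(k)=e^{-k/2}\kappa(k)+e^{k/2}\kappa(-k).$$

Define $\widehat S$ and $S_{v,\nu}$ in the same way from $\widehat\kappa$ and $\kappa_{v,\nu}$. Let $\mathcal V\subset(0,\infty)$ be a compact interval, fix $p$ with $(3-r)/2<p<3/2$, and set

$$\widehat I_T=\Big\{v\in\mathcal V:\ \max_j|\widehat S(k_j)-S_{v,\nu}(k_j)|\le T^p\text{ for some }\nu\in\mathcal N\Big\}.$$

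**THEOREM 4.** *Let $0<r\le1$. Suppose that Assumption SV holds with $V\in\mathcal V$, and that $\widehat\kappa(\pm k_j)-\kappa(\pm k_j)=o_{\mathbb P}(T^p)$ for each $j$. For every $\delta>0$ there is $n_0=n_0(\delta,r,\mathcal V)$ with the following property. For each fixed even $n\ge n_0$, with probability tending to one as $T\downarrow0$,*

$$V\in\widehat I_T\qquad\text{and}\qquad\operatorname{diam}\widehat I_T\le(1+\delta)\,c_rR\Big(\frac{VT}{2n}\Big)^{1-r/2}. \tag{4.1}$$

A fixed number of accurate quotes thus achieves the order $T^{1-r/2}$ of the jump bias in [15]. The constant is sharp as $n\to\infty$. By Theorem 1(a) and a diagonal argument, the following holds for large fixed $n$ and small $T$. Any set built from $n$ exact quotes that covers the variance in all our Lévy models must, in one of them, have diameter at least $(1-\delta)c_rR(VT/2n)^{1-r/2}$.

The quote errors may be dependent and biased, but their relative size must be somewhat below $T^{1-r/2}$. The construction uses $r$ and $R$. We exclude $r=0$ because the time variation of volatility is then of the same order as the jump bias.

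## 5. Proofs

The letter $C$ denotes constants that do not depend on $T$, the strikes or the jump measures. We always take $T$ small.

### 5.1. Notation and Auxiliary Results

Given a frequency $U$ and a variance gap $\theta$, write

$$s=\sqrt{vT},\qquad u=Us,\qquad\lambda=RTU^r,\qquad\vartheta=\theta TU^2.$$

Let $G\sim N(-s^2/2,s^2)$. The terminal log-price of the model $(v+\theta,\nu)$ is the sum of $G$ and an independent terminal log-price of the model $(\theta,\nu)$. By put-call parity, two models have the same out-of-the-money price if and only if they have the same put price.

Let $\mathcal P$ be the real span of $1$, $e^x$ and the entire functions

$$P_k(x)=\mathbb E(e^k-e^{x+G})^+,\qquad k\in\mathcal K.$$

Let $\mathcal P_0=\{f\in\mathcal P:f(0)=f'(0)=0\}$, so that $\mathcal P=\mathcal P_0\oplus\operatorname{span}\{1,e^x\}$. With $e_z(x)=e^{-(x-z)^2/2}$, differentiation gives

$$(P_k''-P_k')(sx)=\frac{e^k}{s\sqrt{2\pi}}\,e_{k/s+s/2}(x). \tag{5.1}$$

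We use Ingham's inequality [9] in the following form. If the real numbers $z_j$ are at least $(1+\eta)\pi/a$ apart, then for every interval $I$ of length $2a$,

$$C_\eta^{-1}a\sum|c_j|^2\le\int_I\Big|\sum c_je^{-i\xi z_j}\Big|^2d\xi\le C_\eta a\sum|c_j|^2. \tag{5.2}$$

**Lemma 1.** *Let $\eta\in(0,1]$, $a\ge4$, and let $Z\subset\mathbb R$ be finite. Suppose that either (i) $(1+\eta)\sqrt{2|Z|}\le a$, or (ii) the gaps of $Z$ are at least $(1+\eta)\pi/a$. Then every $g$ in the complex span of $\{e_z:z\in Z\}$ satisfies*

$$\|g(\cdot+iy)\|_2\le C_\eta e^{a|y|}\|g\|_2,\qquad|y|\le4.$$

**Proof.** By conjugation we may take $y\ge0$.

*Case (i).* The operator $D=d/dx+x$ satisfies $De_z=ze_z$. We first show that

$$\|(D-w)g\|_2^2\ge2\big(1-(1+\eta)^{-2}\big)\|g\|_2^2\qquad\text{if }|\Im w|=a. \tag{5.3}$$

The unitary map $g\mapsto e^{-ix\Im w}g(x+\Re w)$ turns $D-w$ into $D$. It sends $e_z$ to an eigenfunction of $D$ with eigenvalue $\zeta_z=z-w$. Put $A=\sum_z|\zeta_z|^{-2}$, so that $2A\le(1+\eta)^{-2}$.

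The orthonormal Hermite functions satisfy $Dh_m=\sqrt{2m}\,h_{m-1}$. So an eigenfunction with eigenvalue $\zeta$ has Hermite coefficients proportional to $\zeta^m/\sqrt{2^mm!}$. Working in Bargmann's space [1], consider

$$\Pi(\zeta)=\prod_z(1-\zeta/\zeta_z)e^{\zeta/\zeta_z}=\sum_{m\ge0}b_m\zeta^m,\qquad b_0=1.$$

Since $|(1-t)e^t|^2\le e^{|t|^2}$ for complex $t$, we have $|\Pi(\zeta)|^2\le e^{A|\zeta|^2}$. Therefore

$$\sum_m|b_m|^22^mm!=\frac1{2\pi}\int_{\mathbb C}|\Pi(\zeta)|^2e^{-|\zeta|^2/2}\,d^2\zeta\le\frac1{1-2A}.$$

Let $g_m$ be the Hermite coefficients of the transformed $g$. As $\Pi$ vanishes at each $\zeta_z$, we have $\sum_mb_m\sqrt{2^mm!}\,g_m=0$. Bounding $g_0$ by the Cauchy–Schwarz inequality gives

$$\|g\|_2^2\le\frac1{1-2A}\sum_{m\ge1}|g_m|^2\le\frac{\|(D-w)g\|_2^2}{2(1-2A)},$$

which proves (5.3).

Next let $g^y=e^{iyD}g$, a bounded function of $y$ with values in the span. Checking on each $e_z$ shows that $g(x+iy)=e^{y^2/2-ixy}g^y(x)$. The function $F(y)=(y^+\wedge1)e^{-ay}g^y$ solves

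$$F'+(a-iD)F=1_{[0,1]}(y)e^{-ay}g^y.$$

Take Fourier transforms in $y$, and use (5.3) and Plancherel's theorem. With $M(y)=e^{-2ay}\|g(\cdot+iy)\|_2^2$, we obtain

$$\int_1^\infty e^{-y^2}M(y)\,dy\le C_\eta\int_0^1M(y)\,dy.$$

The function $M$ is log-convex, because $\|g(\cdot+iy)\|_2^2$ is a Laplace transform of $|\widehat g|^2$. Hence $M(y_1)\le C_\eta\max\{M(0),M(1)\}$ for some $y_1\in[4,5]$. If $M(1)>M(0)$, then

$$M(1)^{y_1}\le M(0)^{y_1-1}M(y_1)\le C_\eta M(0)^{y_1-1}M(1).$$

In either case $M(1)\le C_\eta M(0)$, and so $M(y_1)\le C_\eta M(0)$. Convexity extends this bound to $[0,4]$.

*Case (ii).* We have $\widehat g(\xi)=e^{-\xi^2/2}E(\xi)$, where $E$ is an exponential sum as in (5.2). Let $N=\int|\widehat g|^2$. By (5.2), the integral of $|E|^2$ over any interval of length $2a$ is at most $C_\eta\int_{-a}^a|E|^2\le C_\eta e^{a^2}N$. Since $y\le a$,

$$\int|E|^2e^{-\xi^2+2y|\xi|}d\xi\le e^{2ay}N+C_\eta N\sum_{l=1,3,\dots}e^{a^2-l^2a^2+2lay}\le C_\eta e^{2ay}N.\qquad\square$$

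The next two lemmas use the condition

$$s\le\tfrac13,\quad u\ge4,\quad\text{and either }|\mathcal K|\le u^2/2\text{ or all gaps of }\mathcal K\text{ are at least }\pi/U. \tag{5.4}$$

Put $\varpi(x)=(1+U|x|)^2e^{3|x|}$, and note that $\varpi(x+z)\le\varpi(x)\varpi(z)$.

**Lemma 2.** *Assume (5.4). Let $\eta\in(0,1]$ and $\tau=(1+\eta)^2+5u^{-1}\ln u$. If $f\in\mathcal P$ and $|f|\le\varpi$ on $\mathbb R$, then*

$$|f(\zeta)|\le C_\eta(1+U|\zeta|)^2e^{3|\Re\zeta|+\tau U|\Im\zeta|},\qquad|\Im\zeta|\le s. \tag{5.5}$$

*Consequently $|f^{(j)}|\le CU^j\varpi$ on $\mathbb R$ for $j\le4$.*

**Proof.** Let $\phi(x)=f(sx)$ and $m(x)=(1+|x|)^2e^{3s|x|}$, so that $|\phi|\le u^2m$. By (5.1), $g=\phi''-s\phi'$ is a combination of the $e_z$ with $z\in\mathcal K/s+s/2$.

Fix $x_0\in\mathbb R$, and put $\rho(x)=e^{-\eta(x-x_0)^2/2}$ and $h=g\rho$. As a function of $x\sqrt{1+\eta}$, $h$ is a combination of standard Gaussians with centers $(z+\eta x_0)/\sqrt{1+\eta}$. Lemma 1 with $a=(1+\eta)^{3/2}u$ gives

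$$\|h(\cdot+iy)\|_2\le C_\eta e^{(1+\eta)^2u|y|}\|h\|_2,\qquad|y|\le2. \tag{5.6}$$

Taking $y=\pm1/u$ and using Plancherel's theorem, we get $\|h^{(j)}\|_2\le C_\eta u^j\|h\|_2$ for $j=1,2$. Integration by parts gives $\|h\|_2^2=\int\phi\,\big((\rho h)''+s(\rho h)'\big)$. Hence

$$\|h\|_2\le C_\eta u^4m(x_0). \tag{5.7}$$

By (5.6) and the mean value inequality on discs of radius $1/u$,

$$|g(x_0+iy)|\le|h(x_0+iy)|\le C_\eta u^5e^{(1+\eta)^2u}m(x_0)=C_\eta e^{\tau u}m(x_0),\qquad|y|\le1.$$

The same bound holds for $\phi$. To see this, use

$$\phi(\zeta)=\phi(x_0)+\phi'(x_0)\frac{e^{s(\zeta-x_0)}-1}{s}+\int_{x_0}^\zeta\frac{e^{s(\zeta-t)}-1}{s}\,g(t)\,dt,$$

first at $\zeta=x_0+1$ to bound $\phi'(x_0)$, and then at $\zeta=x_0+iy$.

It follows that $\phi(\zeta)/\big((1-iu\zeta)^2\cosh(3s\zeta)\big)$ is bounded by $C_\eta e^{\tau u}$ on the strip $0\le\Im\zeta\le1$. On $\mathbb R$ it is bounded by $4$. The three lines theorem and conjugation give (5.5). Cauchy's estimates on discs of radius $1/U$ give the derivative bounds. $\square$

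For $\varepsilon\in(0,1]$, define a weight and a norm on $\mathcal P_0$ by

$$w(x)=\big(|Ux|^r+\varepsilon|Ux|^2\big)e^{3|x|},\qquad\|f\|=\sup_{x\neq0}\frac{f^+(x)}{w(x)}+\sup_{x\neq0}\frac{f^-(x)}{w(x)}.$$

If $\|f\|\le1$, then $|f|\le2\varpi$, so Lemma 2 applies to $f/2$. Let $B\sim N(-\theta T/2,\theta T)$ and

$$\Gamma=\sup\{|\mathbb Ef(B)|:\ f\in\mathcal P_0,\ \|f\|\le1\}.$$

**Lemma 3.** *There is a constant $C_0$ with the following property. Assume (5.4), $\lambda\le\varepsilon$, $\vartheta\le1$ and*

$$\Gamma+C_0\frac\lambda\varepsilon\Big(\frac\lambda\varepsilon+\vartheta\Big)<\lambda. \tag{5.8}$$

*Then $\kappa_{v,\nu}=\kappa_{v+\theta,\nu'}$ on $\mathcal K$ for some $\nu,\nu'\in\mathcal N$.*

**Proof.** Let $\mathcal C$ be the convex set of measures $\nu$ that have a bounded density with compact support in $\mathbb R\setminus\{0\}$ and satisfy $T\int w\,d\nu\le\lambda$. Then $\mathcal C\subset\mathcal N$.

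Write $|\psi|_j=\max_{l\le j}\sup U^{-l}|\psi^{(l)}|/\varpi$. Treating $|z|\le1/U$ and $|z|>1/U$ separately, we find

$$|\psi(x+z)-\psi(x)-(e^z-1)\psi'(x)|\le C|\psi|_2\,\varpi(x)\,U^2z^2e^{3|z|}.$$

So for $\nu\in\mathcal C$ and $j\le2$,

$$|TJ_\nu\psi|_j\le C(\lambda/\varepsilon)|\psi|_{j+2},\qquad|\theta T(\psi''-\psi')|_j\le2\vartheta|\psi|_{j+2}.$$

Apply Dynkin's formula and Gronwall's inequality to $(1+U^2x^2)\cosh3x$, which is comparable to $\varpi$. This gives $\sup_{t\le T}\mathbb E\varpi(x_t)\le C$ in the models $(0,\nu)$ and $(\theta,0)$.

Let $Y_\nu$ be the terminal value in the model $(0,\nu)$, independent of $B$. Let $f\in\mathcal P_0$ with $\|f\|\le1$, so that $|f|_4\le C$ by Lemma 2. Dynkin's formula, applied twice to $\mathbb Ef(\cdot+B)$ and then once to $J_\nu f$, gives

$$\begin{aligned}\mathbb Ef(Y_\nu+B)&=\mathbb Ef(B)+T\,\mathbb E(J_\nu f)(B)+O(\lambda^2/\varepsilon^2)\\&=\mathbb Ef(B)+T\int f\,d\nu+O\big(\lambda^2/\varepsilon^2+\vartheta\lambda/\varepsilon\big).\end{aligned}$$

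This holds for $\theta=0$ too. Therefore, for $\nu,\nu'\in\mathcal C$,

$$\mathbb Ef(Y_\nu)-\mathbb Ef(Y_{\nu'}+B)=\Lambda(\nu,\nu')f-N(\nu,\nu')f,\qquad\Lambda(\nu,\nu')f=T\int f\,d(\nu-\nu'). \tag{5.9}$$

Here $N(\nu,\nu')$ is a linear functional on $\mathcal P_0$. For a suitable $C_0$, its dual norm is at most the left side of (5.8), which we call $\lambda'$.

The set $\Lambda(\mathcal C\times\mathcal C)$ is convex and has support function $\lambda\|f\|$. Since $\mathcal P_0$ is finite dimensional, this set contains the open dual ball of radius $\lambda$. Choose a compact convex polytope $Q$ inside that ball and containing the closed ball of radius $\lambda'$.

Triangulate $Q$, choose a preimage under $\Lambda$ for each vertex, and interpolate linearly. This gives a continuous right inverse $\sigma$ of $\Lambda$ on $Q$, with values in the convex hull of finitely many pairs in $\mathcal C\times\mathcal C$. Put prices are continuous on that hull, so $N\circ\sigma$ maps $Q$ continuously into itself.

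By Brouwer's theorem, $N\circ\sigma$ has a fixed point. At the corresponding pair $(\nu,\nu')$ we have $N=\Lambda$, so the left side of (5.9) vanishes on $\mathcal P_0$. It also vanishes for $f=1$ and $f=e^x$. Hence it vanishes for every $P_k$, $k\in\mathcal K$. $\square$

**Lemma 4.** *For each $\eta\in(0,1)$ there is $\gamma>0$ with the following property. Let $u\ge1/\gamma$, and let $H$ be entire with $|H(\zeta)|\le e^{(\Im\zeta)^2/2}$ for $|\Im\zeta|\le u$. Suppose that either*

*(i) $H$ has at least $u^2/2-2$ zeros in $[-\gamma u,\gamma u]$, or*

*(ii) every interval $I\subset[-u/\gamma,u/\gamma]$ contains at least $u|I|/\pi-3$ zeros of $H$.*

*Then $e^{-y^2/2}|H(iy)|\le e^{-\gamma u^2}$ for $|y|\le(1-\eta)u$.*

**Proof.** We may assume $H\not\equiv0$. Put $t=|y|/u$.

In case (i), $|H(\zeta)e^{\zeta^2/4}|\le e^{u^2/4}$ on the disc $|\zeta|\le u$. Each zero in $[-\gamma u,\gamma u]$ has a Blaschke factor of modulus at most $t+\gamma$ at $iy$. For $\gamma<\eta$, division by these factors gives

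$$e^{-y^2/2}|H(iy)|\le e^{(1-t^2)u^2/4}(t+\gamma)^{u^2/2-2}\le e\,\Big((t+\gamma)e^{(1-t^2)/2}\Big)^{u^2/2-2}.$$

The function $te^{(1-t^2)/2}$ increases strictly to $1$ on $[0,1]$. So the last base is bounded away from $1$ for $t\le1-\eta$ and small $\gamma$, and the claim follows.

In case (ii), use the Blaschke factors $\tanh(\pi(\zeta-\zeta_j)/4u)$ of the strip $|\Im\zeta|<u$, where $\zeta_j$ runs over the zeros in $[-u/\gamma,u/\gamma]$. They give

$$\ln|H(iy)|\le\frac{u^2}2-\sum_j\mathfrak g_t(\zeta_j/u),\qquad\mathfrak g_t(x)=\frac12\ln\frac{\cosh(\pi x/2)+\cos(\pi t/2)}{\cosh(\pi x/2)-\cos(\pi t/2)}.$$

The Green function $\mathfrak g_t$ is even and decreasing in $|x|$. It satisfies $0\le\mathfrak g_t\le\mathfrak g_0$ and $\int_{\mathbb R}\mathfrak g_t=\pi(1-t)$. Apply (ii) to its superlevel sets and integrate over levels up to $u$. This gives

$$\sum_j\mathfrak g_t(\zeta_j/u)\ge\frac{u^2}\pi\int_{-1/\gamma}^{1/\gamma}(\mathfrak g_t\wedge u)\,dx-3u=u^2\big(1-t+o(1)\big)$$

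as $\gamma\to0$, uniformly in $t$ and in $u\ge1/\gamma$. Hence $\ln|H(iy)|-y^2/2\le-u^2\big((1-t)^2/2+o(1)\big)$. $\square$

### 5.2. Proof of Theorems 1(a) and 2(a)

Take $U=\sqrt{2n/(vT)}$ or $U=\pi/\Delta$, respectively. Then $u\to\infty$, $\lambda\to0$, and (5.4) holds. Set $\varepsilon=\lambda^{1/4}$. We claim that

$$\limsup_{T\downarrow0}\ \sup_{f\in\mathcal P_0,\ \|f\|\le1}\frac{|f''(0)|}{2U^2}\le\frac1{c_r}. \tag{5.10}$$

Take any sequence of such $f$ along $T\downarrow0$. By (5.5) and Montel's theorem, a subsequence of $f(\cdot/U)$ converges locally uniformly to an entire function $g$. For every $\eta\in(0,1]$, the limit satisfies $|g(\zeta)|\le C_\eta(1+|\zeta|)^2e^{(1+\eta)^2|\Im\zeta|}$. So $g$ has type at most one. Also $g(0)=g'(0)=0$, and $[g]\le1$ because $\varepsilon\to0$ and $U\to\infty$. By (2.4), $|g''(0)|/2\le1/c_r$, which proves (5.10).

Now fix $\delta\in(0,1)$ and let $\theta=(1-\delta)c_rRU^{r-2}$, so that $\vartheta=(1-\delta)c_r\lambda$. For $\|f\|\le1$, Dynkin's formula and Lemma 2 give $\mathbb Ef(B)=\theta Tf''(0)/2+O(\vartheta^2)$. By (5.10), $\Gamma\le(1-\delta+o(1))\lambda$.

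The second term in (5.8) is $O(\lambda^{3/2})$. So Lemma 3 applies, and $\omega_T(\mathcal K,v)\ge\theta$ for small $T$. Let $\delta\downarrow0$. $\square$

### 5.3. Proof of Theorems 1(b) and 2(b)

Keep the same choices of $U$. Consider any sequence of models $(v,\nu)$ and $(v+\theta,\nu')$ with equal prices on $\mathcal K$. We must show that $\limsup\vartheta/\lambda\le c_r$.

*Rescaling.* Write the two terminal log-prices as $G+Y$ and $G+Y'$. The drift of $Y$ relative to truncation at $1/U$ is

$$b=-T\int\big(e^z-1-z1_{\{|z|\le1/U\}}\big)\nu(dz)=O\big(T(1+U^{r-1})\big)=o(s). \tag{5.11}$$

Let $X=U(Y-b)$ and $X'=U(Y'-b)$. Relative to truncation at $1$, their Lévy triplets have the form $(0,0,\mu)$ and $(\beta,\vartheta,\mu')$. The integrals of $|x|^r$ against $\mu$ and $\mu'$ are at most $\lambda$.

Put $\ell=|\beta|+\vartheta+\lambda$. The associated generators $\mathcal A$ and $\mathcal A'$ map $C_b^{j+2}$ to $C_b^j$ with norm at most $C\ell$. For $\mathcal D\psi=\mathbb E\psi(X')-\mathbb E\psi(X)$, Dynkin's formula therefore gives

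$$|\mathcal D\psi|\le C(\ell\wedge1)\|\psi\|_{C^2},\qquad|\mathcal D\psi-(\mathcal A'-\mathcal A)\psi(0)|\le C\ell^2\|\psi\|_{C^4}. \tag{5.12}$$

*Counting zeros.* Let $q$ be the density of $G+Y'$ minus that of $G+Y$. Define the entire function

$$H(\zeta)=\mathcal D\big(e^{-(\zeta-\cdot/u)^2/2}\big).$$

For real $\zeta$ it equals $s\sqrt{2\pi}\,q(s\zeta+b-s^2/2)$. By (5.12), $|H(\zeta)|\le C(\ell\wedge1)e^{(\Im\zeta)^2/2}$ for $|\Im\zeta|\le u$.

The difference of the put prices, as a function of $e^k$, has second derivative $e^{-k}q(k)$. By Rolle's theorem, an interval containing $m$ points of $\mathcal K$ contains at least $m-2$ zeros of $q$.

In Theorem 1(b), this gives $n-2=u^2/2-2$ zeros of $H$, all of size $o(u)$. In Theorem 2(b), the rescaled gaps are at most $\Delta/s=\pi/u$, and $L/(su)\to\infty$. So Lemma 4 applies in both cases.

Fix $\eta\in(0,1/2)$ and put $\psi_t(x)=e^{itx-x^2/(2u^2)}$. Since $\mathcal D\psi_t=e^{-t^2u^2/2}H(itu)$, we conclude that

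$$\sup_{|t|\le1-\eta}|\mathcal D\psi_t|=o(\ell\wedge1). \tag{5.13}$$

*The order of $\ell$.* We have $X\to0$ in probability, and $X'=\beta+\sqrt\vartheta\,\xi+o_{\mathbb P}(1)$ with $\xi$ standard normal. The functions $\psi_t$ are uniformly bounded and Lipschitz. So (5.13) gives $\mathbb E\psi_t(\beta+\sqrt\vartheta\,\xi)\to1$, uniformly in $|t|\le1-\eta$.

The case $t=0$ shows that the Gaussian factor in $\psi_t$ tends to one in probability. Hence $e^{it\beta-t^2\vartheta/2}\to1$ uniformly on this interval, which forces $\ell\to0$. Now (5.12) and (5.13) at $t=1/2$ give

$$\frac{i\beta}2-\frac\vartheta2\Big(\frac14+\frac1{u^2}\Big)=O(\lambda)+o(\ell).$$

Taking real and imaginary parts, we obtain $\ell=O(\lambda)$.

*The constant.* Take $g$ as in (2.4) with $[g]<\infty$. Let $\chi$ be the square of the characteristic function of a smooth symmetric density supported in $[-\eta/2,\eta/2]$. Then $\chi$ is even and rapidly decreasing, and $0\le\chi\le1=\chi(0)$. By the Paley–Wiener theorem,

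$$\psi(x):=g((1-2\eta)x)\,\chi(x)\,e^{-x^2/(2u^2)}=\int_{|t|\le1-\eta}\varphi(t)\psi_t(x)\,dt \tag{5.14}$$

for a continuous function $\varphi$ that does not depend on $u$.

Thus $\|\psi\|_{C^4}$ is bounded, and $\mathcal D\psi=o(\lambda)$ by (5.13). Moreover $\psi(0)=\psi'(0)=0$, $\psi''(0)=2(1-2\eta)^2$ and $[\psi]\le[g]$. So (5.12) gives

$$(1-2\eta)^2\vartheta=\int\psi\,d(\mu-\mu')+o(\lambda)\le\lambda[g]+o(\lambda).$$

Take the infimum over $g$ and let $\eta\downarrow0$. $\square$

### 5.4. Proof of Theorem 3

(a) Take $u=4\vee\pi\sqrt v$, $U=u/s$ and $\varepsilon=1$. Then (5.4) holds, $\lambda\asymp T^{1-r/2}$, and $\vartheta=\theta u^2/v$. Fix $\theta\in(0,1]$ so small that

$$\vartheta\le1,\qquad C_0\vartheta\le\frac12,\qquad\liminf\frac{d^2}{(v+2\theta)T|\ln T|}>2-r.$$

By Lemma 3, it suffices to show that $\Gamma=o(\lambda)$.

Let $f\in\mathcal P_0$ with $\|f\|\le1$, and let $a_k$ be the coefficient of $P_k$ in $f$. Use (5.7) with $\eta=1$ and $x_0=k/s+s/2$. By (5.1), the Gaussian centered at $x_0$ enters $h$ with coefficient proportional to $a_ke^ks$. Since $u$ is fixed, the lower bound in (5.2) controls this coefficient by $C\|h\|_2$. Hence

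$$|a_k|e^ks\le C(1+|k|/s)^2e^{3|k|}.$$

Integrating the Black–Scholes vega gives

$$0\le\kappa_{v+\theta,0}(k)-\kappa_{v,0}(k)\le Cs\,e^{k/2}e^{-k^2/(2(v+\theta)T)}.$$

Since $f(0)=0$, we have $\mathbb Ef(B)=\sum_ka_k\big(\kappa_{v+\theta,0}(k)-\kappa_{v,0}(k)\big)$. The strikes are at least $\sqrt T$ apart, so

$$\Gamma\le C\sum_{k\in\mathcal K}(1+|k|/s)^2e^{4|k|}e^{-k^2/(2(v+\theta)T)}\le Ce^{-d^2/(2(v+2\theta)T)}=o(\lambda).$$

(b) Let $k_1\in\mathcal K$ satisfy $|k_1|=d$. We treat $k_1\ge0$; the other case is the same with puts. Let $k_2$ be the next larger strike, and put

$$h(x)=(e^x-e^{k_1})^+-(e^x-e^{k_2})^+,\qquad I(v')=\int_{k_1}^{k_2}\Phi\big(-k/\sqrt{v'T}\big)\,dk,$$

where $\Phi$ is the standard normal distribution function. We have $0\le h\le C\sqrt{T|\ln T|}$. If $a<2-r$ denotes the limit superior in the hypothesis, then for $v'\in[v,v+1]$,

$$I(v')\ge\sqrt T\,\Phi\big(-(d+\sqrt T)/s\big)\ge T^{1/2+a/2+o(1)}.$$

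Choose $\iota\in(0,1/2)$ with $a/2<1-r/2-r\iota$, and let $y=T^{1/2+\iota}$. Let $Y$ be the terminal value in a model $(0,\nu)$. As in (5.11), its drift relative to truncation at $y$ is $O(T+Ty^{1-r})=o(y)$. Separating the jumps larger than $y$ and applying Chebyshev's inequality to the rest, we get $\mathbb P(|Y|>y)\le CTy^{-r}$.

The event $\{|Y|>y\}$ therefore contributes $o(I(v'))$ to the price of $h$ in the model $(v',\nu)$. On its complement, the price conditional on $Y$ is

$$\int_{k_1}^{k_2}e^k\,\Phi\Big(\frac{Y-k-v'T/2}{\sqrt{v'T}}\Big)dk=(1+o(1))I(v').$$

This holds because the argument of $\Phi$ is $O(\sqrt{|\ln T|})$ and has been shifted by $O(T^\iota)$. All these estimates are uniform in $v'$ and $\nu$. Equal prices on $\mathcal K$ thus imply $I(v+\theta)/I(v)\to1$.

Suppose that $\theta\ge\theta_0>0$. The ratio of the two integrands is then at least $1$ for $k\ge0$. It is at least $1+c$ for $k\ge\sqrt T/2$, where $c>0$ depends only on $v$ and $\theta_0$. Since $k_2\ge k_1+\sqrt T$, the latter region carries at least a fixed fraction of $I(v)$. This contradicts $I(v+\theta)/I(v)\to1$, so $\theta\to0$. $\square$

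### 5.5. Proof of Theorem 4

*Step 1: coverage.* Fix $k=k_j$. The strangle has payoff

$$h(x)=e^{-k/2}(e^x-e^k)^++e^{k/2}(e^{-k}-e^x)^+.$$

Write $x_T=A+Y$ with $A=\sqrt V\,W_T$, and let $I$ be the stochastic integral in Assumption SV. Then $Y$ is independent of $(A,I)$. As $r\le1$, $|Y|$ is at most $CT$ plus the sum of the absolute jumps. So, uniformly over $\mathcal N$,

$$\mathbb E\big(|Y|e^{|Y|}\big)=O(T). \tag{5.15}$$

The law of $I/T$ does not depend on $T$. It belongs to the second Wiener chaos, and hence has an exponential moment.

The measure $h''$ consists of a density bounded by $Ce^{|x|}$ and of bounded atoms at $\pm k$. Therefore

$$|h(x+y)-h(x)-h'(x)y|\le Ce^{|x|+|y|}y^2+C|y|1_{\{||x|-k|\le|y|\}}.$$

The density of $x_T$ is $O(T^{-1/2})$. Splitting according to whether $|I|\le T^{1-\iota}$, we find for every small $\iota>0$ that

$$\mathbb Eh(x_T+I)-\mathbb Eh(x_T)=\mathbb E\,m(Y)+O(T^{3/2-2\iota}),$$

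where

$$m(y)=\mathbb E\big(h'(A+y)I\big)=\frac{\gamma_1}2\,\mathbb E\big(h'(A+y)(W_T^2-T)\big).$$

Differentiating the Gaussian kernel gives $|m'(y)|\le C\sqrt Te^{|y|}$. By (5.15), $\mathbb E\,m(Y)=m(0)+O(T^{3/2})$. Also,

$$h'(x)+h'(-x)=2\sinh(|x|-k/2)1_{\{|x|>k\}},$$

so the symmetry of $W_T$ gives $m(0)=O(T^{3/2})$.

Together with Assumption SV, this shows that $S(k_j)-S_{V,\nu}(k_j)=o(T^p)$. Hence, with probability tending to one, $(V,\nu)$ satisfies the constraint defining $\widehat I_T$.

*Step 2: reduction.* On that event, every model satisfying the constraint has strangle prices within $2T^p$ of $S_{V,\nu}(k_j)$. Take any two deterministic sequences of models with this property, with variances $v\le v+\theta$ in $\mathcal V$. It suffices to bound $\theta$.

By (5.15), uniformly in $v'\in\mathcal V$ and $\nu'\in\mathcal N$,

$$S_{v',\nu'}(k_1)/\sqrt T\to\mathbb E\big(\sqrt{v'}\,|W_1|-z_1\big)^+.$$

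The limit is continuous and strictly increasing in $v'$. Hence $v\to V$ and $\theta\to0$.

Let $u=\sqrt{2n}$, which is now fixed, and $U=u/s$. Define $X$, $X'$, $\mathcal D$, $q$ and $H$ as in Section 5.3, but with $b$ replaced by $s^2/2$. Then $H(x)=s\sqrt{2\pi}\,q(sx)$, and the drifts of $X$ and $X'$ are $O(\sqrt T)$.

Put $\ell=\lambda+\vartheta$. We have $\ell\to0$, and $T=o(\ell)$ because $r>0$. The argument for (5.12) gives $H=O(\ell+\sqrt T)$ locally uniformly. For even $\psi$ the first-order drift terms vanish, and the same argument gives

$$\mathcal D\psi=\frac\vartheta2\psi''(0)+\int(\psi-\psi(0))\,d(\mu'-\mu)+o(\ell)\|\psi\|_{C^4}. \tag{5.16}$$

Let $H_e(\zeta)=(H(\zeta)+H(-\zeta))/2$, which is $\mathcal D$ applied to an even function. By (5.16), $H_e/\ell$ is locally bounded. So every subsequence has a further subsequence along which $H_e/\ell$ converges to an entire function $H_\infty$. The limit satisfies

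$$|H_\infty(\zeta)|\le C_1e^{(\Im\zeta)^2/2},\qquad|\Im\zeta|\le u,$$

with an absolute constant $C_1$.

*Step 3: zeros of the limit.* Let $F$ be the difference of the put prices of the two models, and put

$$\Psi(x)=\frac{e^{-sx/2}F(sx)+e^{sx/2}F(-sx)}{s\ell}.$$

From $F''-F'=e^kq$ we get

$$\Psi''-\frac{s^2}4\Psi=\frac{e^{sx/2}H(x)+e^{-sx/2}H(-x)}{\sqrt{2\pi}\,\ell}.$$

On bounded sets $F(sx)=O(\sqrt T)$, so $s^2\Psi=O(T/\ell)\to0$. Also $sH/\ell\to0$ there. Thus $\Psi''\to\sqrt{2/\pi}\,H_\infty$ locally uniformly.

At the $n$ points $\pm z_j/\sqrt v$ we have $\Psi=O(T^p/(s\ell))$, which tends to zero because $p>(3-r)/2$. It follows that $\Psi$ converges locally in $C^2$ to a function that vanishes at the points $\pm z_j/\sqrt V$. By Rolle's theorem, $H_\infty$ has at least $n-2$ zeros in $[-V^{-1/2},V^{-1/2}]$.

Fix $\eta\in(0,1/2)$. For $n$ large, depending only on $\eta$ and $\mathcal V$, Lemma 4(i) gives

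$$e^{-y^2/2}|H_\infty(iy)|\le C_1e^{-2\gamma n},\qquad|y|\le(1-\eta)u.$$

In (2.4) we may restrict attention to even $g$, since passing to the even part does not increase $[g]$. Then $\psi$ and $\varphi$ in (5.14) are even, and

$$\mathcal D\psi=\int_{|t|\le1-\eta}\varphi(t)e^{-t^2u^2/2}H_e(itu)\,dt.$$

Combining this with (5.16) gives

$$(1-2\eta)^2\vartheta\le\lambda[g]+\big(C_1\|\varphi\|_1e^{-2\gamma n}+o(1)\big)(\lambda+\vartheta).$$

Choose $\eta$ small and $[g]$ close to $c_r$, and then choose $n_0$ large. For $n\ge n_0$ we obtain $\limsup\vartheta/\lambda\le(1+\delta/2)c_r$. Since $\theta=(\vartheta/\lambda)R(vT/2n)^{1-r/2}$ and $v\to V$, this proves (4.1). $\square$

## References

[1] Bargmann, V. (1961). On a Hilbert Space of Analytic Functions and an Associated Integral Transform, Part I. *Communications on Pure and Applied Mathematics 14*, 187–214.

[2] Belomestny, D. and M. Reiß (2006). Spectral Calibration of Exponential Lévy Models. *Finance and Stochastics 10*, 449–474.

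[3] Boas, R. P. (1954). *Entire Functions*. New York: Academic Press.

[4] Carr, P. and D. Madan (2001). Optimal Positioning in Derivative Securities. *Quantitative Finance 1*, 19–37.

[5] Chong, C. H. and V. Todorov (2023). Volatility of Volatility and Leverage Effect from Options. arXiv:2305.04137.

[6] Donoho, D. L. (1994). Statistical Estimation and Optimal Recovery. *Annals of Statistics 22*, 238–270.

[7] Erdélyi, T. (2006). Bernstein-Type Inequalities for Linear Combinations of Shifted Gaussians. *Bulletin of the London Mathematical Society 38*, 124–138.

[8] Erdélyi, T., C. Musco, and C. Musco (2020). Fourier Sparse Leverage Scores and Approximate Kernel Learning. arXiv:2006.07340.

[9] Ingham, A. E. (1936). Some Trigonometrical Inequalities with Applications to the Theory of Series. *Mathematische Zeitschrift 41*, 367–379.

[10] Jacod, J. and M. Reiß (2014). A Remark on the Rates of Convergence for Integrated Volatility Estimation in the Presence of Jumps. *Annals of Statistics 42*, 1131–1144.

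[11] Medvedev, A. and O. Scaillet (2007). Approximation and Calibration of Short-Term Implied Volatilities under Jump-Diffusion Stochastic Volatility. *Review of Financial Studies 20*, 427–459.

[12] Mijatović, A. and P. Tankov (2016). A New Look at Short-Term Implied Volatility in Asset Price Models with Jumps. *Mathematical Finance 26*, 149–183.

[13] Polyanskiy, Y. and Y. Wu (2020). Self-Regularizing Property of Nonparametric Maximum Likelihood Estimator in Mixture Models. arXiv:2008.08244.

[14] Qin, L. and V. Todorov (2019). Nonparametric Implied Lévy Densities. *Annals of Statistics 47*, 1025–1060.

[15] Todorov, V. (2019). Nonparametric Spot Volatility from Options. *Annals of Applied Probability 29*, 3590–3636.

[16] Todorov, V. and Y. Zhang (2023). Bias Reduction in Spot Volatility Estimation from Options. *Journal of Econometrics 234*, 53–81.
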